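\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[colorlinks=true,linkcolor=red!50!black,citecolor=green!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\scites}{sumCite}
\DeclareMathOperator{\ucites}{unionCite}
\DeclareMathOperator{\fcites}{fusionCite}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\title{h-Index Manipulation by Undoing Merges:\\ Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An author may be able to raise her h-index by splitting articles that were
merged in her publication profile. Van Bevern et
al.~[\emph{Quant.\ Sci.\ Stud.}~1:1529--1552, 2020] proved that doing so by
atomizing or extracting takes linear time under the citation measures sumCite
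and unionCite, but is NP-hard under fusionCite, even if the citation graph is
acyclic and merged articles have size three. We give short proofs of both
statements. The algorithms follow from two counting formulas. The hardness
follows from a reduction from \textsc{Independent Set} that uses one merged
pair per vertex and no other gadget. We also give short proofs of the other
complexity results of that paper. One of them shows in addition that, under
sumCite and unionCite, cautious dividing is fixed-parameter tractable with
respect to the desired h-index, which was left open.

\bigskip
\noindent\emph{Keywords:} citation graph, article splitting, NP-hardness,
independent set, parameterized complexity
\end{abstract}

\section{Introduction}

Consider an author whose publication profile lists several versions of the same
work as one merged article. Separating the versions may increase her h-index,
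the largest number~$h$ such that $h$~of her articles have at least
$h$~citations each~\cite{Hir05}. How hard is it to decide what to separate?

Our point of reference is the paper of van Bevern, Komusiewicz, Molter,
Niedermeier, Sorge, and Walsh~\cite{split}, which introduced this question.
Manipulation by \emph{merging} had been studied by de Keijzer and
Apt~\cite{KA13} and by van Bevern et al.~\cite{merge}. Other indices are treated
by Pavlou and Elkind~\cite{PE16} and by Yang~\cite{Yan24}.

The main result of~\cite{split} is that the answer depends on how the citations
of a merged article are counted. Two basic splitting problems are solvable in
linear time for the measures $\scites$ and $\ucites$
\cite[Theorems~1 and~2]{split} and NP-hard for the measure $\fcites$
\cite[Theorem~5]{split}.\footnote{Theorem numbers refer to the full arXiv
version of~\cite{split}.} Our aim is to prove this as simply as possible.

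\paragraph{Models for splitting articles.}
We use the models of~\cite{split}. An instance consists of a directed
\emph{citation graph} $D=(V,A)$, where $(u,v)\in A$ means that $u$ cites~$v$,
the set $W\subseteq V$ of the author's articles, a partition~$\cP$ of~$W$, and
an integer~$h$. Parts of size at least two are \emph{merged articles}, and $s$
denotes the largest size of a part. The question is whether some allowed
refinement~$\cR$ of~$\cP$ has at least $h$~parts with at least $h$~citations
each, according to a measure~$\mu$ (see Section~\ref{sec:prelim}). There are
three problems, which differ in what may happen to each $P\in\cP$.
\begin{description}
\item[\textsc{Atomizing}$(\mu)$:] $P$ stays intact or is split into singletons.
\item[\textsc{Extracting}$(\mu)$:] $P$ is partitioned so that at most one piece
  is not a singleton.
\item[\textsc{Dividing}$(\mu)$:] $P$ is partitioned arbitrarily.
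\end{description}

\paragraph{Conservative and cautious splitting.}
These variants have a budget~$k$ as further input. The \textsc{Conservative}
variant of each problem requires $|\cP\setminus\cR|\le k$, so at most
$k$~merged articles change. The \textsc{Cautious} variants of
\textsc{Extracting} and \textsc{Dividing} require $|\cR|-|\cP|\le k$, so at
most $k$~pieces are split off.

\paragraph{Our results.}
Theorems~\ref{thm:linear} and~\ref{thm:hard} are the two halves of the main
result. For the first half, one lemma on budgets and two formulas replace the
five algorithms analyzed in~\cite{split}. They capture the same greedy choices.

For the second half, the proof in~\cite{split} reduces from \textsc{3-Sat}. It
uses two interlocking merged triples per variable and an article per clause, and
a count over all gadgets forces a truth assignment. We reduce from
\textsc{Independent Set}, with one merged pair per vertex. The parts that count
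towards the h-index always form an independent set, and a single equation proves
both directions for all three splitting operations.

The closest earlier argument is \cite[Theorem~2]{merge}, on merging, and we
borrow its basic device: a pair is padded to exactly $h$~citations, and loses
one if another pair that cites it twice is merged. There, the device is
assembled into variable and clause gadgets for a restricted form of
\textsc{1-in-3-Sat}. Since merging prescribed disjoint pairs yields the same
partitions as splitting them, hardness for $s=2$ could also be deduced from that
theorem. We do not use it. Our contribution is that the device suffices on its
own, without gadgets for variables or clauses.

Table~\ref{tab:results} shows where the other complexity results
of~\cite{split} are reproved. Theorem~\ref{thm:divide} replaces an appeal to
\cite[Theorem~7]{merge} by a small search tree. It lowers the parameter
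dependence from $2^{O(h^4\log h)}$ to $2^{O(h^2\log h)}$ and covers the cautious
variant, answering a question from~\cite{split}. Theorem~\ref{thm:atomize}
shortens the independent-set argument of \cite[Theorem~6]{split}.
Propositions~\ref{prop:bins} and~\ref{prop:clique} are only light
simplifications of reductions from~\cite{split}, included for completeness.

\begin{table}[t]
\centering\small
\caption{The complexity results of~\cite{split} and their counterparts here.
A, E, and D stand for atomizing, extracting, and dividing. All hardness results
hold for acyclic citation graphs.}
\label{tab:results}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Measure & Result & In \cite{split} & Here\\
\midrule
sum, union & A, E, all variants: linear time & Thms.~1, 2 & Thm.~\ref{thm:linear}\\
sum, union & D, conservative D: FPT for $h$ & Thm.~3 & Thm.~\ref{thm:divide}\\
sum, union & cautious D: FPT for $h$ & open & Thm.~\ref{thm:divide}\\
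all three & D, conservative D: NP-hard & Prop.~1 & Prop.~\ref{prop:bins}\\
all three & cautious D: W[1]-hard for $k$ & Thm.~4 & Prop.~\ref{prop:bins}\\
\midrule
fusion & A, E: NP-hard for constant $s\geq 2$ & Thm.~5 ($s=3$) & Thm.~\ref{thm:hard}\\
fusion & A: FPT for $h$ & Thm.~6 & Thm.~\ref{thm:atomize}\\
fusion & with budget: W[1]-hard for $h+k+s$ & Thm.~7, Cor.~1 & Prop.~\ref{prop:clique}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Let $n:=|V|$ and $m:=|A|$. For $X\subseteq W$, let $N(X)$ be the set of articles
that cite some article of~$X$. The three measures~\cite{KA13,merge} are
\begin{align*}
\scites(X)&:=\sum_{v\in X}|N(\{v\})|,\qquad\qquad \ucites(X):=|N(X)|,\\
\fcites_{\cR}(X)&:=|N(X)\setminus W|
  +|\{R\in\cR\setminus\{X\}\mid R\cap N(X)\neq\emptyset\}|,
\end{align*}
where, in the last one, $X$ is a part of the current partition~$\cR$. For a given
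partition, the values of all parts can be computed in $O(n+m)$ time: scan the
arcs entering one part at a time, marking the citing articles or parts already
seen.

We assume $h\ge1$ and call a set \emph{good} if it has at least $h$~citations
under the measure at hand. A \emph{solution} is thus an allowed refinement with
at least $h$~good parts. We write $[X]$ for~$1$ if $X$ is good and for~$0$
otherwise. In reductions, a \emph{private citation} comes from a new article
outside~$W$ that is incident with no other arc.

A problem is \emph{fixed-parameter tractable} (FPT) for a parameter~$p$ if it
can be solved in $f(p)\cdot n^{O(1)}$ time for a computable function~$f$.
W[1]-hardness is the usual evidence against this~\cite{Cyg15}. The only external
facts we use are the following, and the main result needs only the first.
\begin{itemize}
\item \textsc{Independent Set} (does a graph have $t$ pairwise nonadjacent
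  vertices?) is NP-hard~\cite{GJ79}.
\item \textsc{Clique} (does a graph have $k$ pairwise adjacent vertices?) is
  NP-hard~\cite{GJ79} and W[1]-hard for~$k$~\cite{Cyg15}.
\item \textsc{Unary Bin Packing} (do items of given positive integer sizes fit
  into $\ell$~bins of capacity~$B$, all numbers being written in unary?) is
  NP-hard~\cite{GJ79} and W[1]-hard for~$\ell$~\cite{JKMS13}.
\end{itemize}

\section{sumCite and unionCite}

For $\mu\in\{\scites,\ucites\}$, whether a set is good does not depend on the
rest of the partition, and supersets of good sets are good. This lets us deal
with all budgets at once. Fix one of the three operations. Let $g(P)$ be the
largest number of good pieces in an allowed partition of $P\in\cP$, let
$\gamma(P):=g(P)-[P]\geq 0$ be the \emph{gain} of~$P$, and let $b$ be the number
of good parts of~$\cP$.

\begin{lemma}\label{lem:gain}
For $\mu\in\{\scites,\ucites\}$, the largest attainable number of good parts is
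\begin{enumerate}
\item $b+\sum_{P}\gamma(P)$ without a budget,
\item $b$ plus the sum of the $\min\{k,|\cP|\}$ largest gains in the
  conservative variant, and
\item $b+\min\{k,\sum_P\gamma(P)\}$ for cautious extracting or dividing.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two statements hold because the parts of~$\cP$ are split
independently. For the third, splitting $P$ into $j+1$ pieces gains at most~$j$,
since either $P$ was already good or none of its pieces is.

Conversely, let $1\le j\le\gamma(P)$. Then $P$ is good, so an optimal partition
of~$P$ has $\gamma(P)+1$ good pieces. Split off $j$ of them and keep the rest
of~$P$ together. When extracting, choose singletons, which is possible because
at most one piece is larger. The rest contains a good piece and is therefore
good. We have gained~$j$ at cost~$j$.
\end{proof}

\paragraph{Manipulation by atomizing and extracting.}
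For these two operations, $g$ can be written down explicitly.

\begin{theorem}\label{thm:linear}
For $\mu\in\{\scites,\ucites\}$, the problems \textsc{Atomizing}$(\mu)$ and
\textsc{Extracting}$(\mu)$, their conservative variants, and
\textsc{Cautious Extracting}$(\mu)$ are solvable in $O(n+m)$ time.
\end{theorem}

\begin{proof}
Let $H:=\{v\in W\mid\{v\}\text{ is good}\}$. Then
\[
g(P)=
\begin{cases}
\max\{[P],\,|P\cap H|\}&\text{for atomizing,}\\
|P\cap H|+[P\setminus H]&\text{for extracting.}
\end{cases}
\]
The first line lists the two options. The second value is attained by extracting
all of $P\cap H$. It cannot be exceeded: at most $|P\cap H|$ pieces meet~$H$,
and a good piece that avoids~$H$ is not a singleton, so there is at most one,
and it makes $P\setminus H$ good.

All gains are thus computable in linear time. They lie in $\{0,\dots,n\}$, so we
can order them by counting sort and apply Lemma~\ref{lem:gain}.
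\end{proof}

\paragraph{Manipulation by dividing.}
Here, computing $g$ is a packing problem. We solve it by a bounded search tree,
using the exchange argument familiar from set packing: among sufficiently many
choices, one avoids the rest of a solution.

\begin{theorem}\label{thm:divide}
For $\mu\in\{\scites,\ucites\}$, \textsc{Dividing}$(\mu)$ and its conservative
and cautious variants are solvable in $2^{O(h^2\log h)}\cdot(n+m)$ time.
\end{theorem}

\begin{proof}
Capping all gains at~$h$ does not affect whether the values in
Lemma~\ref{lem:gain} reach~$h$. It therefore suffices to decide, for each
$P\in\cP$ and $1\le t\le h+1$, whether $P$ contains $t$ disjoint good sets.
(Leftover articles can join any of them.)

Start with empty sets $X_1,\dots,X_t$ and accept once all are good. Otherwise,
let $X_i$ be the first set that is not good. Call $v\in P$ \emph{useful} if it
lies in no~$X_j$ and $\mu(X_i\cup\{v\})>\mu(X_i)$. Select $th$~useful articles,
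or all of them if there are fewer, and branch on which one to add to~$X_i$. If
there is none, then this branch fails.

Suppose that there are disjoint good sets $R_1,\dots,R_t\subseteq P$ with
$X_j\subseteq R_j$ for all~$j$. We show that this remains true in some branch.
For $j<i$, we may take $R_j=X_j$. For $j>i$, the set $X_j$ is still empty, so we
may take $|R_j|\le h$, keeping only the targets of $h$~citations. As
$\mu(R_i)>\mu(X_i)$, the set~$R_i$ contains a useful article, and we are done if
all useful articles were selected. Otherwise, one of the $th$~selected articles
avoids the at most $(t-1)h$ articles of $R_{i+1},\dots,R_t$, and we may add it
to~$R_i$.

Each step increases $\mu(X_i)$, so the tree has depth at most~$th$, and each
node has at most $th$~children. A node takes time linear in $|P|$ plus the
number of arcs ending in~$P$. Summing over $t$ and~$P$ gives the bound.
\end{proof}

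The next reduction is that of \cite[Theorem~4]{split}. Private citations make it
work for all three measures at once.

\begin{proposition}\label{prop:bins}
For each of the three measures, even on acyclic citation graphs,
\textsc{Dividing} is NP-hard, \textsc{Conservative Dividing} is NP-hard for
$k=1$, and \textsc{Cautious Dividing} is NP-hard and W[1]-hard for~$k$.
\end{proposition}

\begin{proof}
Take an instance of \textsc{Unary Bin Packing}. We may assume that the sizes sum
to at most~$\ell B$ and, after adding items of size one, to exactly~$\ell B$.
Set $h:=\ell B$. For each item, of size~$z$ say, create an article with $\ell z$
private citations, and merge all these articles into one part~$P$. Add $h-\ell$
singleton parts with $h$~private citations each.

The three measures agree on this instance. A solution must divide $P$ so that
$\ell$~pieces are good. Since $P$ has $\ell h$ citations in total, this means
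dividing it into $\ell$~pieces with exactly $h$~citations each, that is, packing
the items. Such a division changes at most one merged article and has
$|\cR|-|\cP|=\ell-1$. So we take $k:=1$ in the conservative and $k:=\ell-1$ in
the cautious variant.
\end{proof}

\section{fusionCite}

Under $\fcites$, keeping one merged article intact can take a citation away from
another. This is enough to encode an edge of a graph.

\begin{theorem}\label{thm:hard}
\textsc{Atomizing}$(\fcites)$, \textsc{Extracting}$(\fcites)$, and
\textsc{Dividing}$(\fcites)$ are NP-hard, even if the citation graph is acyclic
and $s$ equals any fixed integer that is at least two.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[art/.style={circle,draw,fill=white,inner sep=1pt,minimum size=18pt},
  arr/.style={->,shorten >=1pt}]
\draw[black!20,line width=26pt,line cap=round] (0,0)--(0,1.2);
\draw[black!20,line width=26pt,line cap=round] (2.6,0)--(2.6,1.2);
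\node[art] (au) at (0,1.2) {$a_u$};
\node[art] (bu) at (0,0) {$b_u$};
\node[art] (av) at (2.6,1.2) {$a_v$};
\node[art] (bv) at (2.6,0) {$b_v$};
\draw[arr] (au)--(bv);
\draw[arr] (bu)--(bv);
\node[anchor=west] at (3.2,1.2) {\small cited by $1$ article};
\node[anchor=west] at (3.2,0) {\small cited by $h-1$ articles in total};
\end{tikzpicture}
\caption{The two citations for an edge $\{u,v\}$ with $u<v$. Merged pairs are
shaded. The pair $P_v$ can be good only if $P_u$ is split.}
\label{fig:edge}
\end{figure}

\begin{proof}
We reduce from \textsc{Independent Set}: does a graph~$G$ have an independent
set of size~$h$? We may assume that $h$ exceeds both~$1$ and twice the maximum
degree, since we can add $2|V(G)|$ isolated vertices and increase~$h$ by the
same amount. Order the vertices of~$G$ arbitrarily.

The partition~$\cP$ consists of one pair $P_v=\{a_v,b_v\}$ for each vertex~$v$.
For each edge $\{u,v\}$ with $u<v$, let both $a_u$ and $b_u$ cite~$b_v$
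(Figure~\ref{fig:edge}). Then add private citations until each $a_v$ is cited
exactly once and each $b_v$ exactly $h-1$ times. This takes polynomial time. The
citation graph is acyclic, as all arcs within~$W$ follow the vertex order.

For pairs, the three operations coincide: each pair stays intact or becomes two
singletons. No singleton is ever good. An intact pair~$P_v$ is cited by exactly
$h$~articles, all outside~$P_v$, and two of them share a part exactly when they
form an intact pair. Hence, for every refinement~$\cR$ and every $P_v\in\cR$,
\begin{equation}\label{eq:key}
\fcites_{\cR}(P_v)=h-|\{u<v\mid \{u,v\}\in E(G)\text{ and }P_u\in\cR\}|.
\end{equation}

($\Rightarrow$) Given an independent set of size~$h$, keep its pairs intact and
split all others. By~\eqref{eq:key}, the $h$ intact pairs are good.

($\Leftarrow$) A solution has $h$~good parts, and all of them are intact pairs.
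By~\eqref{eq:key}, no two of them belong to adjacent vertices.

This proves the theorem for $s=2$. For $s=3$ or any larger constant, add one
merged article of size~$s$ that is incident with no arc.
\end{proof}

For small~$h$, independent sets work in the manipulator's favor, as observed
in~\cite{split}. We shorten that argument by fixing, for each merged article,
$h$~citing articles in advance. It then does not matter which articles are good
initially.

\begin{theorem}\label{thm:atomize}
\textsc{Atomizing}$(\fcites)$ is solvable in $O((2h^2)^h(n+m))$ time, and hence
in $O(4^{h^2}(n+m))$ time.
\end{theorem}

\begin{proof}
Call a merged article $P\in\cP$ a \emph{candidate} if $|N(P)\setminus P|\ge h$.
The candidates can be found in linear time, and no other merged article can be
good. Atomizing a part never lowers the count of another part. So if there is a
solution, we can fix $h$ of its good parts and atomize everything else. The
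result is a solution whose merged articles are at most $h$~candidates. If there
are fewer than $2h^2$ candidates, we test these at most $(2h^2)^h\le4^{h^2}$
possibilities in linear time each.

Otherwise, the answer is yes. For each candidate~$P$, fix $h$ \emph{witnesses}
in $N(P)\setminus P$. Two candidates \emph{conflict} if one contains a witness
of the other. Any $r\geq 1$~candidates have at most $hr$~conflicts among them,
so one of them conflicts with at most~$2h$ of the others. Repeatedly pick such a
candidate and remove it together with those it conflicts with. As
$(h-1)(2h+1)<2h^2$, we can pick $h$~candidates, no two in conflict. Keep these
and atomize all other parts. Each of their witnesses is now a singleton or lies
outside~$W$, so all $h$ are good.
\end{proof}

With a budget, such an algorithm is unlikely to exist. The following is the
reduction of \cite[Theorem~7]{split}, with pairs in place of large merged
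articles, so that it covers all variants without change.

\begin{proposition}\label{prop:clique}
For $\fcites$, the three conservative and the two cautious problems are NP-hard
and W[1]-hard for $h+k$, even if the citation graph is acyclic and $s=2$.
\end{proposition}

\begin{proof}
Let $(G,k)$ be an instance of \textsc{Clique} with $4\le k\le|V(G)|$. Use the
budget~$k$ and set $h:=\binom k2$. For each vertex~$v$, create a merged
pair~$P_v$ that receives no citations. For each edge $\{u,v\}$, create a
singleton part that is cited by the four articles of $P_u\cup P_v$ and has $h-4$
private citations. The citation graph is acyclic.

In all five problems, the allowed refinements are those that split at most
$k$~pairs. Only parts for edges can be good, and the part for $\{u,v\}$ is good
if and only if both $P_u$ and $P_v$ are split. Thus a solution exists if and only
if some set of at most $k$~vertices spans $\binom k2$ edges, that is, if and only
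if $G$ has a clique of size~$k$.
\end{proof}

\section{Conclusion}

The contrast found in~\cite{split} has a short explanation. Under $\scites$ and
$\ucites$, merged articles do not interact, so their gains add up. Under
$\fcites$, two citations make two merged pairs exclude each other, and choosing
what to keep intact contains \textsc{Independent Set}. We have not addressed the
parameterized complexity of \textsc{Extracting}$(\fcites)$ and
\textsc{Dividing}$(\fcites)$ with respect to~$h$, which is also asked
for in~\cite{split}.

\end{document}
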